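\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\Hol}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathbb A}
\newcommand{\G}{\mathbb G}

\begin{document}
\title{\textbf{Estimation of the Local Conditional Tail Average Treatment Effect at All Quantile Levels under Minimal Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local conditional tail average treatment effect (LCTATE) compares the lower tail means of two potential outcomes among compliers. Chen and Yen (2025) prove asymptotic normality of an LCTATE estimator at a single quantile level. They require a parametric model for the instrument, an outcome density and a fast estimate of the complier probabilities. We remove these three requirements by weighting with residuals of the instrument on a fine partition. The estimation error, multiplied by the quantile level, converges at the root-$n$ rate to a Gaussian process on the whole interval $(0,1)$, and a multiplier bootstrap gives simultaneous confidence bands. With $r$ continuous covariates, the smoothness needed is $s_1+s_2>r/2$, where $s_1$ and $s_2$ are H\"older exponents of the instrument propensity score and of the noncomplier regressions. We show that root-$n$ estimation is possible if and only if $s_1+s_2\ge r/2$. When densities exist, a one-step version is at least as precise as the Chen--Yen estimator for every choice of their loss function.
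\end{abstract}

\section{Introduction}

A policy may affect the worst-off participants very differently from the average participant. The conditional tail average treatment effect captures this by comparing the means of two potential outcomes below their $\tau$-quantiles. Its sign over all $\tau\in(0,1)$ decides second order stochastic dominance (SOSD). When treatment is self-selected and a binary instrument is available, the effect is identified for compliers and is called the LCTATE.

Chen and Yen (2025) estimate the LCTATE by minimizing a loss of Fissler and Ziegel (2016), the FZ loss, weighted by estimated complier probabilities as in Abadie, Angrist and Imbens (2002). Their main result, Theorem 2, is asymptotic normality at a fixed $\tau$. It assumes a parametric instrument propensity score, an outcome density bounded away from zero at the quantile, and weights that converge uniformly faster than $n^{-1/4}$. Their primitive conditions for this rate require a bounded outcome. They also require more than $5(r+1)/2$ derivatives for the regression of the instrument on the outcome and regressors, where $r$ counts the continuous covariates. Uniformly in $\tau$, they prove consistency on closed subintervals of $(0,1)$.

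In this paper we change the weights and improve that theorem in three ways, for the linear specification that defines the LCTATE. First, we obtain a functional central limit theorem and valid bootstrap bands on all of $(0,1)$, which is the range that SOSD involves. The outcome may be unbounded, may have atoms and need not have a density. The propensity score is nonparametric, and the smoothness condition is $s_1+s_2>r/2$. Second, if densities exist, a one-step estimator of the quantile and tail coefficients is jointly normal under the same threshold. Its asymptotic covariance matrix is no larger than that of Chen and Yen for any FZ loss. Third, the threshold is sharp: the root-$n$ rate is attained when $s_1+s_2=r/2$, and no estimator attains it below.

The argument rests on an exact formula for the conditional mean of our criterion. Fitting the instrument on almost $n$ regressors creates a large own-observation bias, and the weights can be negative. Nevertheless, the mean is a \emph{nonnegative} combination of complier expectations, up to a product of two approximation errors. The overfitting therefore only reweights the covariates. Nonnegativity also lets us bound the effect of estimating the quantile by the excess check loss, so no rate for the quantile estimator is needed.

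Closest to our estimator is that of Wei, Tan and He (2024), who use estimated complier probabilities in a two-step procedure at a fixed level. The two-step form appears in Barendse (2020) and He, Tan and Zhou (2023). Debiased methods for complier parameters (Belloni et al., 2017; Kallus, Mao and Uehara, 2024) require a product of first-step errors to be $o_p(n^{-1/2})$. At minimax regression rates this means $s_1s_2>r^2/4$, which is twice our requirement when $s_1=s_2$. The threshold $s_1+s_2=r/2$ is known for partially linear models (Donald and Newey, 1994; see also Cattaneo, Jansson and Newey, 2018) and for average effects (Robins et al., 2009). We borrow in-sample partialling out from the first two papers. Zhang, Liu and Zhang (2026) approach the threshold for quantile effects of an unconfounded treatment by higher-order influence functions.

Without covariates or noncompliance, Zwingmann and Holzmann (2016) show that a sample tail mean can be normal when the quantile is irregular. In that setting Beare and Kaji (2026) prove that the integrated quantile process converges in the uniform norm exactly when the variance is finite and the quantile function is continuous. Our conditions on the outcome are conditional versions of these two, together with a support condition for noncompliers.

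Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The appendix contains the proofs.

\section{Methodology}
\subsection{Conditional tail average treatment effect for compliers}

Let $D,Z\in\{0,1\}$ be the treatment and the instrument. Let $Y_d$ and $D_z$ be the potential outcomes and treatment statuses, so that $D=D_Z$ and $Y=Y_D$. The compliance type is $T$, with $T=c$ when $D_1>D_0$. The covariate vector $X$ has $r\ge1$ continuous components in $[0,1]^r$. Its other components include a constant and take finitely many values, given which the continuous ones have a Lebesgue density. Let $\mathcal X$ be the product of the cube and this finite set. Put
\[
W_d=(d,X^\top)^\top\in\mathbb R^k,\quad W=W_D,\quad S=2D-1,\quad \pi=P(Z=1|X),\quad p=P(T=c|X).
\]

Let $F_d(\cdot|X)$ and $Q_d(\cdot|X)$ be the distribution and quantile functions of $Y_d$ given $X$ and $T=c$. The set $\T$ is either a closed subinterval of $(0,1)$, possibly a point, or $(0,1)$ itself. The model of Chen and Yen is
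\begin{equation}\label{model}
Q_d(\tau|X)=W_d^\top\theta_{1,\tau},\qquad \frac1\tau\int_0^\tau Q_d(u|X)\,du=W_d^\top\theta_{2,\tau},\qquad \tau\in\T,\ d=0,1.
\end{equation}
The first coordinate $\alpha_{2,\tau}$ of $\theta_{2,\tau}$ is the LCTATE.

For a function $f(y,w)$, write $\mu_df=E[f(Y_d,W_d)|X,T=c]$. Define
\[
g_{\tau,b}(y,w)=\tau w^\top b-(w^\top b-y)_+ ,
\]
which is $\tau y$ minus the check loss. For any integrable outcome (Rockafellar and Uryasev, 2002),
\begin{equation}\label{RU}
\mu_dg_{\tau,b}=\tau W_d^\top\theta_{2,\tau}-\int_{W_d^\top\theta_{1,\tau}}^{W_d^\top b}\{F_d(t|X)-\tau\}\,dt ,
\end{equation}
and the integral is nonnegative.

\subsection{Weighting under two-sided noncompliance}

The contribution of always-takers and never-takers is
\[
\nu f=E[Df(Y,W)|Z=0,X]-E[(1-D)f(Y,W)|Z=1,X].
\]
Under Assumption 1 below, splitting by compliance type gives
\begin{equation}\label{types}
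E[Sf(Y,W)|Z,X]=\nu f+p\{Z\mu_1f-(1-Z)\mu_0f\}.
\end{equation}
Hence $E[(Z-\pi)Sf|X]=\pi(1-\pi)p(\mu_0f+\mu_1f)$. The weight $S(Z-\pi)$ is a rescaling of that of Abadie (2003), and it is linear in $\pi$.

Choose $h$ with $1/h$ an integer, and a degree $\ell\ge0$. A \emph{cell} is a grid cube of side $h$ together with a value of the discrete covariates. In a cell with $n'\ge1$ observations, let $\Pi$ be the least squares projection on polynomials of degree at most $\ell$ in each continuous covariate. We \emph{keep} the cell if
\[
\max_i\Pi_{ii}\le\min\{1/2,\Lambda/n'\},\qquad \Lambda=2(\ell+1)^{2r}.
\]
Let $M$ be the $n\times n$ block diagonal matrix equal to $I-\Pi$ on kept cells and to zero elsewhere. It depends on the covariates only. Our weights are
\[
\omega_i=S_i(MZ)_i,\qquad (MZ)_i=\sum_jM_{ij}Z_j .
\]

\subsection{The estimator}

Given parameter sets $\Theta_\tau$, put $\hat A=n^{-1}\sum_i\omega_iW_iW_i^\top$ and
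\begin{equation}\label{est}
\hat\theta_{1,\tau}\in\arg\max_{b\in\Theta_\tau}\sum_{i=1}^n\omega_ig_{\tau,b}(Y_i,W_i),\qquad
\hat\theta_{2,\tau}=\hat A^{-1}\frac1{n\tau}\sum_{i=1}^n\omega_iW_ig_{\tau,\hat\theta_{1,\tau}}(Y_i,W_i).
\end{equation}
The first step is a weighted quantile regression and the second solves weighted normal equations. The function $E[Z|Y,D,X]$ is never estimated.

\section{Asymptotic Result}

For $s>0$, let $\Hol(s,C)$ be the following H\"older ball in the continuous covariates. For each value of the discrete covariates, the partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $C$. Those of highest order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $C$. Let $\Hol(0,C)$ be the measurable functions bounded by $C$. Below, $\varepsilon$ and $C$ are positive constants. Conditions involving $X$ need hold only on a set of probability one, the same for all $\tau$ and $b$.

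\begin{assumption}
\begin{enumerate}
\item The observations are i.i.d., and $E[XX^\top]$ is nonsingular.
\item $(Y_1,Y_0,D_1,D_0)\perp Z|X$ and $D_1\ge D_0$.
\item $\varepsilon\le\pi\le1-\varepsilon$ and $p>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\begin{enumerate}
\item Model \eqref{model} holds and $E[Y^2|X]\le C$.
\item Each $\Theta_\tau$ is compact and contains $\theta_{1,\tau}$. Moreover, $-C/\sqrt\tau\le W_d^\top b\le C/\sqrt{1-\tau}$ for $b\in\Theta_\tau$ and $d=0,1$.
\item $\pi\in\Hol(s_1,C)$ for some $s_1>0$. For some $s_2\ge0$, the functions
\[
P(D=d|Z=1-d,X=\cdot)\quad\text{and}\quad E[1\{D=d\}g_{\tau,b}(Y,W)|Z=1-d,X=\cdot]
\]
belong to $\Hol(s_2,C)$ for $d=0,1$, $\tau\in\T$ and $b\in\Theta_\tau$.
\end{enumerate}
\end{assumption}

\begin{assumption}
For $d=0,1$, $Q_d(\cdot|X)$ is continuous at every point of $\T$. If $\T=(0,1)$, then also $Q_D(0+|X)\le Y\le Q_D(1-|X)$ almost surely.
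\end{assumption}

Assumption 1 is the usual complier framework. For closed $\T$, Assumption 2.2 only asks for bounded parameter sets. For $\T=(0,1)$ it lets the quantiles diverge in both tails. Indeed, if $E[Y_d^2|X,T=c]\le C^2$, then $\theta_{1,\tau}$ satisfies the two inequalities by Chebyshev's inequality. When $X$ has support $\mathcal X$, the polytope they define can then serve as $\Theta_\tau$.

The second part of Assumption 2.3 concerns noncompliers only, and it is automatic for $s_2=0$. Thus, if $\pi$ is a probit or logit in $X$, the results below need no smoothness in $X$ of the noncomplier distributions. For $s_2>0$ and $\bigcup_\tau\Theta_\tau$ bounded, it suffices that the first function and the map $(x,t)\mapsto E[1\{D=d\}(t-Y)_+|Z=1-d,X=x]$ be $s_2$-H\"older on bounded sets.

Assumption 3 excludes gaps in the complier support at the relevant quantiles, but it allows atoms. Its last condition says that noncomplier outcomes lie in the range of complier outcomes. For example, it holds if earnings are nonnegative and complier earnings have support $[0,\infty)$.

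Define
\begin{gather*}
A=E[\pi(1-\pi)p(W_0W_0^\top+W_1W_1^\top)],\qquad u_\tau(y,w)=w\{g_{\tau,\theta_{1,\tau}}(y,w)-\tau w^\top\theta_{2,\tau}\},\\
J_\tau=A^{-1}(Z-\pi)\{Su_\tau(Y,W)-\nu u_\tau\}.
\end{gather*}
Let $\hat u_\tau$ be $u_\tau$ evaluated at the estimates. With standard normal variables $\zeta_i$, independent of each other and of the data, set
\[
\G^*_\tau=\hat A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta_i(MZ)_i\sum_{j=1}^nM_{ij}S_j\hat u_\tau(Y_j,W_j).
\]

\begin{theorem}\label{main}
Let Assumptions 1--3 hold with $s_1+s_2>r/2$. Take $\ell=\lfloor r/2\rfloor$ and $h\asymp(\log n/n)^{1/r}$.

(a) We have
\[
\sup_{\tau\in\T}\Big\|\sqrt n\,\tau(\hat\theta_{2,\tau}-\theta_{2,\tau})-\frac1{\sqrt n}\sum_{i=1}^nJ_{\tau,i}\Big\|\stackrel p\to0 .
\]
The process $\sqrt n\,\tau(\hat\theta_{2,\tau}-\theta_{2,\tau})$ converges weakly in $\ell^\infty(\T)^k$ to a tight centered Gaussian process $\G$ with covariance $E[J_\tau J_{\tau'}^\top]$.

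(b) Given the data, $\G^*$ converges weakly to $\G$ in probability. Let $\hat c$ be the conditional $(1-\gamma)$-quantile of the supremum norm of the first coordinate of $\G^*$, where $0<\gamma<1$. If the first coordinate of $\G$ is not identically zero, then
\[
P\Big(|\hat\alpha_{2,\tau}-\alpha_{2,\tau}|\le\frac{\hat c}{\tau\sqrt n}\ \text{ for all }\tau\in\T\Big)\to1-\gamma .
\]
\end{theorem}

The choices of $\ell$ and $h$ do not depend on $s_1$ or $s_2$. With $\T=(0,1)$, one may reject SOSD of the treated outcome when the band lies below zero at some $\tau$. This test has asymptotic level at most $\gamma$ and is consistent against every fixed violation in the model, however far in the tail.

We next fix $\tau$, write $\theta_\tau=(\theta_{1,\tau}^\top,\theta_{2,\tau}^\top)^\top$, and estimate both vectors. Define the four moment functions
\[
\rho_\theta(Y,W)=\binom{D}{1-D}\otimes\binom{\tau-1\{Y\le W^\top\theta_1\}}{g_{\tau,\theta_1}(Y,W)/\tau-W^\top\theta_2},
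\]
and put $\varphi=(Z-\pi)(S\rho_{\theta_\tau}-\nu\rho_{\theta_\tau})$ and $\Sigma(X)=E[\varphi\varphi^\top|X]$. With $f_d(X)$ the complier density of $Y_d$ at its $\tau$-quantile, let
\[
\Gamma(X)=\pi(1-\pi)p\sum_{d=0}^1\binom d{1-d}\otimes\begin{pmatrix}f_d(X)W_d^\top&0\\0&W_d^\top\end{pmatrix},\qquad V=\big(E[\Gamma^\top\Sigma^{-1}\Gamma]\big)^{-1}.
\]

\begin{assumption}
\begin{enumerate}
\item $\theta_{1,\tau}$ is interior to $\Theta_\tau$. Within distance $\varepsilon$ of $W_d^\top\theta_{1,\tau}$, the law of $Y_d$ given $(X,T)$ has a continuous density bounded by $C$. Also $f_d(X)>0$.
\item $P(D=d,Y\le W^\top b|Z=1-d,X=\cdot)\in\Hol(s_2,C)$ for $d=0,1$ and $b$ near $\theta_{1,\tau}$.
\item For known $\varepsilon$ and $C$, the eigenvalues of $\Sigma(X)$ lie in $[\varepsilon,C]$ and the entries of $\Gamma(X)$ lie in $[-C,C]$.
\end{enumerate}
\end{assumption}

Assumption 4.2 is again automatic for $s_2=0$, and no smoothness of $\Gamma$ or $\Sigma$ is assumed. Reserve $m=\lceil\sqrt n\rceil$ observations as a pilot sample, and let $\check\theta$ be the estimator of Theorem \ref{main} computed from them. Merge the cells of the main sample into at most $m^{1/4}$ nonrandom blocks whose diameters tend to zero. Let $\check E$ be the pilot average over the block containing $x$, set to zero for an empty block. With $\kappa=\frac12m^{1/8}1\{|Y-W^\top\check\theta_1|\le m^{-1/8}\}$, put
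\begin{align*}
\check\Sigma(x)&=\check E\big[(Z-\check EZ)^2(S\rho_{\check\theta}-\check ES\rho_{\check\theta})(S\rho_{\check\theta}-\check ES\rho_{\check\theta})^\top\big],\\
\check\Gamma(x)&=\check E\Big[(Z-\check EZ)S\binom D{1-D}\otimes\begin{pmatrix}\kappa W^\top&0\\0&W^\top\end{pmatrix}\Big].
\end{align*}
Truncate eigenvalues and entries to the ranges in Assumption 4.3, and let $\check H=\check\Gamma^\top\check\Sigma^{-1}$. From the remaining observations compute $\omega_i$, $\hat\theta_\tau$ and
\[
\tilde\theta_\tau=\hat\theta_\tau+\Big(\sum_i\check H(X_i)\check\Gamma(X_i)\Big)^{-1}\sum_i\omega_i\check H(X_i)\rho_{\hat\theta_\tau}(Y_i,W_i).
\]

\begin{theorem}\label{eff}
Let Assumptions 1, 2 and 4 hold with $\T=\{\tau\}$ and $s_1+s_2>r/2$. Choose $\ell$ and $h$ as in Theorem \ref{main}. Then
\[
\sqrt n(\tilde\theta_\tau-\theta_\tau)\stackrel d\to N(0,V).
\]
In the positive semidefinite order, $V$ is at most the covariance matrix in Theorem 2 of Chen and Yen (2025). This holds for every FZ loss and every propensity score estimator whose influence function depends only on $(Z,X)$.
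\end{theorem}

The matrix $V$ itself is not new. It is Chamberlain's (1992) efficiency bound for the restriction that $E[S\rho_\theta|Z,X]$ does not depend on $Z$, and Hong and Nekipelov (2010) derive such bounds for compliers. Theorem \ref{eff} attains it at the smoothness of Theorem \ref{main}.

Our last result shows that this smoothness cannot be lowered. Fix $\mathcal X$, $\T$, the sets $\Theta_\tau$ and the constants $s_1,s_2,\varepsilon,C$. Let $\mathcal P$ be the laws that satisfy Assumptions 1 and 2, have $p\ge\varepsilon$, and give $X$ a density on $\mathcal X$ with values in $[\varepsilon,1/\varepsilon]$.

\begin{theorem}\label{sharp}
Put $s=s_1+s_2$.

(a) If $s\ge r/2$, take $\ell=\lfloor r/2\rfloor$ and $h\asymp n^{-1/r}$. Then, uniformly over $\mathcal P$,
\[
\sup_{\tau\in\T}\tau\|\hat\theta_{2,\tau}-\theta_{2,\tau}\|=O_p(n^{-1/2}).
\]
If $s<r/2$ and $s_1,s_2\le1$, take $\ell=0$ and $h\asymp n^{-2/(r+2s)}$. The same supremum is then $O_p(n^{-2s/(r+2s)})$ uniformly over $\mathcal P$.

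(b) Let $s<r/2$ and $\mathcal X=\{1\}\times[0,1]^r$. Let $\T$ be closed, let $\Theta_\tau$ be a fixed, sufficiently large ball, let $\varepsilon\le1/4$, and let $C$ be sufficiently large. There is $c>0$ such that, for every $\tau\in\T$ and all large $n$,
\[
\inf_{\hat\alpha}\sup_{P\in\mathcal P}P\big(|\hat\alpha-\alpha_{2,\tau}|\ge c\,n^{-2s/(r+2s)}\big)\ge1/3 ,
\]
where the infimum is over all estimators.
\end{theorem}

Since $2s/(r+2s)<1/2$ exactly when $s<r/2$, the root-$n$ rate is attainable if and only if $s_1+s_2\ge r/2$. For $s_1,s_2\le1$ the theorem also gives the minimax rate below the threshold. The lower bound uses only uniform covariates and smooth positive outcome densities. Its proof combines correlated perturbations, as in Robins et al.\ (2009), with a factorization over graph components that Aronow and Lopatto (2026) use for variance estimation.

\section{Conclusion}

Residual weights give Gaussian inference on the entire LCTATE curve, without an outcome density and down to the smoothness threshold for root-$n$ estimation. At a fixed level, one further step weakly improves on the covariance of every Chen--Yen estimator.

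Some limitations remain. We treat the linear specification, whereas Chen and Yen also allow nonlinear parametric forms. The first step in \eqref{est} is piecewise linear but need not be concave, and our results concern its global maximizer. The bands widen like $1/\tau$ near zero. Below the threshold, we do not determine the exact rate when $\max(s_1,s_2)>1$.

\appendix
\numberwithin{equation}{section}
\section{Appendix}
\subsection{Notation and a basic inequality}

The constants $c$ and $C$ may change from line to line. We use outer probability where needed and write VW for van der Vaart and Wellner (1996). In the upper bounds we replace $s_j$ by $\min(s_j,\ell+1)$ and put $s=s_1+s_2$. For $\ell=\lfloor r/2\rfloor$ this preserves $s>r/2$ and $s\ge r/2$. The tuning of Theorem \ref{main} then gives $h\to0$, $nh^r\to\infty$ and $\sqrt n\,h^s\to0$.

Let $E_X$ be expectation given $X_1,\dots,X_n$. Let $\K$ index the observations in kept cells, and let $N=|\K|$. A function acted on by $M$ stands for its vector of sample values, and $f_i=f(Y_i,W_i)$. The matrix $M$ is an orthogonal projection that annihilates cellwise polynomials. The bound $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}$ and Taylor's theorem give, for $i\in\K$,
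\begin{equation}\label{M}
M_{ii}\ge\tfrac12,\qquad \sum_j|M_{ij}|\le1+\Lambda,\qquad |(Mv)_i|\le Ch^{t}\quad\text{for }v\in\Hol(t,C),\ t\le\ell+1 .
\end{equation}

Call a class $\mathcal G$ of functions of $(y,w)$ \emph{admissible} if it has three properties. It has an envelope $F$ with $E[F^2|X]\le C$. Its $L_2(Q)$ covering number at radius $t\|F\|_{Q,2}$ is at most $(C/t)^C$, for $t\in(0,1]$ and all laws $Q$ with $0<\|F\|_{Q,2}<\infty$. Finally, $\nu f\in\Hol(s_2,C)$ for all $f\in\mathcal G$. Admissibility is preserved by differences and subclasses, and Assumption 1.3 gives $p|\mu_df|\le C$ on such a class.

With $q=w^\top b$ we have $g_{\tau,b}=\min\{\tau q,\,y-(1-\tau)q\}\le\tau y$. Assumption 2.2 therefore gives $|g_{\tau,b}|\le|y|+C$ for all $\tau\in\T$ and $b\in\Theta_\tau$. Minima of two linear functions form a VC-subgraph class (VW, Lemmas 2.6.15 and 2.6.18). By VW, Theorem 2.6.7, and Assumption 2.3, the class $\mathcal F$ of the functions
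\[
g_{\tau,b},\qquad w_j(g_{\tau,b}-w^\top l),\qquad w_jw_{j'}\qquad(\tau\in\T,\ b\in\Theta_\tau,\ \|l\|\le C)
\]
is admissible. Put $\A f=E[\pi(1-\pi)p(\mu_0f+\mu_1f)]$. The matrix $A=\A(WW^\top)$ is nonsingular, and $\tau\theta_{2,\tau}=A^{-1}\A(Wg_{\tau,\theta_{1,\tau}})$ is bounded in $\tau$. We take the bound on $\|l\|$ above $1+\sup_\tau\|\tau\theta_{2,\tau}\|$, so the coordinates of $u_\tau$ lie in $\mathcal F$.

Define
\begin{align*}
a_{i1}&=p_iE_X[(MZ)_iZ_i]=p_i\pi_i\{M_{ii}(1-\pi_i)+(M\pi)_i\},\\
a_{i0}&=-p_iE_X[(MZ)_i(1-Z_i)]=p_i(1-\pi_i)\{M_{ii}\pi_i-(M\pi)_i\}.
\end{align*}
These vanish off $\K$. By \eqref{M}, $cp_i\le a_{id}\le Cp_i$ on $\K$ once $h$ is small. Put
\[
\A_nf=\sum_{i,d}a_{id}\,\mu_df(X_i),\qquad \Delta_nf=\sum_i\omega_if_i-\A_nf .
\]
Conditioning on all $(Z_i,X_i)$ and using \eqref{types} gives, for $f$ in an admissible class,
\begin{equation}\label{bias}
E_X\Delta_nf=(M\pi)^\top\nu f=(M\pi)^\top(M\nu f),\qquad |E_X\Delta_nf|\le CNh^s .
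\end{equation}

\begin{lemma}\label{basic}
Let $\bar g_\tau=g_{\tau,\hat\theta_{1,\tau}}-g_{\tau,\theta_{1,\tau}}$. Under Assumptions 1 and 2, for small $h$ and all $\tau\in\T$, we have $0\le-\A_n\bar g_\tau\le\Delta_n\bar g_\tau$. If $\hat A$ is invertible, then also
\[
\big\|n\hat A\,\tau(\hat\theta_{2,\tau}-\theta_{2,\tau})-\Delta_nu_\tau\big\|\le\|\Delta_n(W\bar g_\tau)\|+C\Delta_n\bar g_\tau .
\]
\end{lemma}
\begin{proof}
By \eqref{RU}, $\mu_d\bar g_\tau\le0$, and $a_{id}\ge0$. By \eqref{est}, $\A_n\bar g_\tau+\Delta_n\bar g_\tau\ge0$. This proves the first claim. Since $\mu_du_\tau=0$,
\[
n\hat A\,\tau(\hat\theta_{2,\tau}-\theta_{2,\tau})=\Delta_nu_\tau+\Delta_n(W\bar g_\tau)+\A_n(W\bar g_\tau).
\]
All terms of $\A_n\bar g_\tau$ have the same sign and $W_d$ is bounded. Hence $\|\A_n(W\bar g_\tau)\|\le-C\A_n\bar g_\tau$.
\end{proof}

Finally, write $\xi=Z-\pi$, $m_f=E[Sf|X]$ and
\[
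\psi_if=\xi_i\{S_if_i-m_f(X_i)\},\qquad \hat\psi_if=(MZ)_i(M(Sf))_i,\qquad \G_nf=n^{-1/2}\sum_i(\psi_if-E_X\psi_if).
\]
These are linear in $f$. By \eqref{M},
\begin{equation}\label{lip}
\sum_i(\hat\psi_if)^2+\sum_i(\psi_if)^2\le C\sum_i(f_i^2+E_Xf_i^2).
\end{equation}

\subsection{Proofs for the main theoretical results}

The proofs use Lemmas \ref{max}--\ref{ident}, which are established in Sections A.3 and A.4.

\begin{proof}[Proof of Theorem \ref{main}]
(a) Lemma \ref{max} gives $\sup_{\mathcal F}|\Delta_nf|=O_p(\sqrt n)$. With Lemma \ref{lin}(ii) this yields $\hat A\stackrel p\to A$. With Lemma \ref{basic} it also yields $\sup_\tau|\A\bar g_\tau|=o_p(1)$. Lemma \ref{ident} then shows that $\sup_\tau\|\bar g_\tau\|_{P,2}=o_p(1)$. By the equicontinuity in Lemma \ref{lin}(iii), the right side of the last inequality in Lemma \ref{basic} is $o_p(\sqrt n)$ uniformly in $\tau$. Therefore
\[
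\sqrt n\,\tau(\hat\theta_{2,\tau}-\theta_{2,\tau})=A^{-1}\G_nu_\tau+o_p(1)\quad\text{uniformly in }\tau\in\T .
\]
As $\mu_du_\tau=0$, equation \eqref{types} gives $m_{u_\tau}=\nu u_\tau$ and $E_X\psi_iu_\tau=0$. Thus $A^{-1}\G_nu_\tau=n^{-1/2}\sum_iJ_{\tau,i}$. Weak convergence follows from the central limit theorem, equicontinuity and total boundedness of $\mathcal F$ (VW, Theorems 1.5.4 and 1.5.7).

(b) We have $\G^*_\tau=\hat A^{-1}n^{-1/2}\sum_i\zeta_i\hat\psi_i\hat u_\tau$. By part (a), $\sup_\tau\|\hat u_\tau-u_\tau\|_{P,2}=o_p(1)$, and all coordinates of $\hat u_\tau$ lie in $\mathcal F$ with probability tending to one. Consider the vectors $(\hat\psi_i\hat u_\tau-\psi_iu_\tau)_{i\le n}$, $\tau\in\T$, in the empirical $L_2$ norm. By Lemma \ref{lin}(iv), \eqref{lip} and \eqref{GC}, their largest norm is $o_p(1)$. By \eqref{lip} and admissibility, their covering number at radius $t$ is at most $(1+O_p(1)/t)^C$. Dudley's entropy bound (VW, Corollary 2.2.8), applied given the data, yields
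\[
\sup_\tau\Big\|n^{-1/2}\sum_i\zeta_i(\hat\psi_i\hat u_\tau-\psi_iu_\tau)\Big\|=o_p(1).
\]
The functions $J_\tau$ are centered and form a Donsker class by part (a). The conditional multiplier central limit theorem (VW, Theorem 2.9.6) now gives the convergence of $\G^*$. The supremum norm of a nonzero tight centered Gaussian process has a continuous distribution function (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). The coverage statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
We omit $\tau$ from subscripts. Since $m/n\to0$, we write $n$ for the size of the main sample. The coordinates of $\rho_{\theta'}$ and of $w(\tau-1\{y\le w^\top\theta_1'\})$, for $\theta'$ near $\theta$, form an admissible class by Assumptions 2.3 and 4.2.

\emph{Step 1: the initial estimator.} Assumption 4.1 implies Assumption 3. So $\hat\theta_2$ is root-$n$ consistent and $\A\bar g=o_p(1)$ by the preceding proof. The map $b\mapsto\A g_b$ is continuous on the compact set $\Theta$ and has the unique maximizer $\theta_1$. Hence $v=\hat\theta_1-\theta_1=o_p(1)$. By Assumption 4.1 and dominated convergence,
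\begin{equation}\label{taylor}
F_d(W_{d,i}^\top\theta_1+t|X_i)-\tau=t\{f_d(X_i)+o_i(t)\},\qquad \frac1n\sum_i\sup_{|t|\le C\|v\|}|o_i(t)|=o_p(1).
\end{equation}
By \eqref{RU} and Lemma \ref{lin}(i),
\[
-\A_n\bar g=\frac n2\,v^\top\Big\{E\Big[\pi(1-\pi)p\sum_df_dW_dW_d^\top\Big]+o_p(1)\Big\}v ,
\]
and the expectation is positive definite. On the other hand,
\[
\bar g(y,w)=v^\top\int_0^1w\big(\tau-1\{y\le w^\top(\theta_1+tv)\}\big)dt ,
\]
so Lemma \ref{max} gives $|\Delta_n\bar g|\le\|v\|O_p(\sqrt n)$. Lemma \ref{basic} yields $v=O_p(n^{-1/2})$. In the same way $\check\theta-\theta=O_p(m^{-1/2})$.

\emph{Step 2: the pilot.} Before truncation, $\check\Gamma$ and $\check\Sigma$ are polynomials in finitely many block averages $\check EU(\check\theta)$. Each $U$ is $1$ or $Z$ times either a constant or an entry of $S\rho$, $\rho\rho^\top$, $1\{D=d\}W$ or $1\{D=d\}\kappa W$. Evaluate the averages at an independent draw $X$.

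When $\|\check\theta-\theta\|\le m^{-1/4}$, the difference $|U(\check\theta)-U(\theta)|$ is at most a nonrandom function of one observation with mean $O(m^{-1/8})$. This follows from the density bound and, for $\rho\rho^\top$, the Cauchy--Schwarz inequality. Since $E\check E|U'|\le E|U'|$ for any nonrandom function $U'$, we may replace $\check\theta$ by $\theta$.

The block of $X$ is empty with probability at most $m^{1/4}/m$. Outside that event, the mean square of $\check EU(\theta)-E[U(\theta)|\text{block}]$ is at most $2m^{-3/4}\sup_xE[U(\theta)^2|X=x]=O(m^{-1/2})$. By Assumption 4.1, $E[U(\theta)|X]$ converges in $L_1$. Its block averages have the same limit, because the blocks shrink. By \eqref{types} and the truncation, $\check\Gamma$, $\check\Sigma$ and $\check H$ converge in $L_2(P)$, in probability, to $\Gamma$, $\Sigma$ and $H=\Gamma^\top\Sigma^{-1}$.

\emph{Step 3: the expansion.} The function $\check H$ is bounded, constant on cells and independent of the main sample. The map $\theta'\mapsto\rho_{\theta'}$ is $L_2(P)$-continuous at $\theta$. By \eqref{types}, $E[\varphi|Z,X]=0$. Lemma \ref{lin}(iii) and a conditional variance bound give
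\[
\Delta_n(\check H\rho_{\hat\theta})=\sum_i\check H(X_i)\varphi_i+o_p(\sqrt n)=\sum_iH(X_i)\varphi_i+o_p(\sqrt n).
\]
By \eqref{RU}, \eqref{taylor} and Lemma \ref{lin}(i),
\[
\A_n(\check H\rho_{\hat\theta})=-\sum_i\check H(X_i)\Gamma(X_i)(\hat\theta-\theta)+o_p(\sqrt n).
\]
The sample means of $\check H\Gamma$ and $\check H\check\Gamma$ both tend to $E[\Gamma^\top\Sigma^{-1}\Gamma]$. This matrix is nonsingular because $p>0$, $f_d>0$ and $E[XX^\top]$ is nonsingular. Hence $\sqrt n(\tilde\theta-\theta)=n^{-1/2}\sum_iVH(X_i)\varphi_i+o_p(1)$, and the summands have covariance $V$.

\emph{Step 4: the comparison.} The covariance matrix of Chen and Yen is that of $-\mathbf H^{-1}K\nabla FZ$ plus a function of $(Z,X)$. Here Abadie's weight is $K=S(Z-\pi)/\{D(1-\pi)+(1-D)\pi\}$. For functions $c_1(W)$ and $c_2(W)$ determined by the loss,
\begin{gather*}
-\nabla FZ=\binom{c_1W(\tau-1\{Y\le W^\top\theta_1\})}{c_2W(g_{\theta_1}/\tau-W^\top\theta_2)},\\
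\mathbf H=E\Big[p\sum_dP(Z=d|X)\,\mathrm{diag}\big(c_1(W_d)f_dW_dW_d^\top,\ c_2(W_d)W_dW_d^\top\big)\Big].
\end{gather*}
Thus $-\mathbf H^{-1}K\nabla FZ=B(X)(Z-\pi)S\rho_\theta$ for a $2k\times4$ matrix $B(X)$. The definition of $\Gamma$ gives $E[B\Gamma]=\mathbf H^{-1}\mathbf H=I$. Their influence function is therefore $B\varphi+t(Z,X)$ for some function $t$. Since $E[\varphi|Z,X]=0$, its covariance with $VH\varphi$ is $E[B\Gamma]V=V$. Its covariance matrix minus $V$ is thus the covariance matrix of $B\varphi+t-VH\varphi$, which is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
All bounds here are uniform over $\mathcal P$. Put $n_*=n^2h^r$. In both cases $nh^r\le C$ and $n_*\to\infty$. A kept cell has at least two observations, so $EN\le Cn_*$.

Each cell is kept with probability at least $c(nh^r)^2$. For $\ell=0$ it suffices that the cell contain exactly two observations. Otherwise $nh^r\asymp1$. By the Gram matrix argument in Lemma \ref{lin}(i), there is a fixed $k_0$ such that $k_0$ uniform points pass the leverage test with positive probability. A cell contains exactly $k_0$ points with probability at least $c$, and their rescaled joint density is bounded below.

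Choose $k-1$ linearly independent points of $\mathcal X$. Take disjoint neighborhoods $B_j$ of them such that $\sum_jx_jx_j^\top\ge cI$ whenever $x_j\in B_j$. The number $N_j$ of kept cells inside $B_j$ has mean at least $cn_*$. Resampling one $X_i$ changes $N_j$ by at most two. It does so only if the old or new value shares a cell with another observation, which has probability at most $Cnh^r$. The Efron--Stein inequality gives $\mathrm{Var}(N_j)\le Cn_*$. With probability tending to one, therefore, $\min_jN_j\ge cn_*$ and $\A_n(WW^\top)\ge cn_*I$.

By Lemma \ref{max}, $\sup_{\mathcal F}|\Delta_nf|=O_p(\sqrt{n_*}+n_*h^s)=o_p(n_*)$. So $n\hat A\ge cn_*I$ with probability tending to one, and Lemma \ref{basic} gives
\[
\sup_\tau\tau\|\hat\theta_{2,\tau}-\theta_{2,\tau}\|=O_p(n_*^{-1/2}+h^s).
\]
Substituting the two choices of $h$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(b)]
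\emph{Construction.} Let $\Psi$ be the logistic distribution function. For $|t|\le1/2$, let $L_t$ be the law with density $\Psi'(y)\{1+t(2\Psi(y)-1)\}$. Its distribution function is $\Psi-t\Psi'$, so each of its quantiles has derivative at least $2/3$ in $t$.

Put $h=n^{-2/(r+2s)}$, so that $nh^r\to0$. Put $\delta_j=c_0h^{s_j}$ for a small constant $c_0$. Take a smooth $\chi$ that vanishes outside $(-1,1)^r$ and satisfies $\sum_{j\in\mathbb Z^r}\chi(x-j)^2=1$; normalizing a positive bump gives one. Identify $X$ with its continuous part. For independent uniform signs $e_j$, set $\eta(x)=\sum_je_j\chi(x/h-j)$. This process is bounded and symmetric in law, $E\eta(x)^2=1$, and $\delta_j\eta\in\Hol(s_j,Cc_0)$.

For $\sigma=\pm1$ and each realization of $\eta$, define a law as follows. The covariate is uniform and $\pi=(1+\delta_1\eta)/2$. Independently of $X$, compliers, always-takers and never-takers have probabilities $1/2$, $1/4$ and $1/4$. Given $X$,
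\[
Y_1\sim L_{-\sigma\delta_1\delta_2}\ \text{ for compliers},\qquad Y_1\sim L_{\sigma\delta_2(\eta(X)+\delta_1)}\ \text{ for always-takers}.
\]
All other potential outcomes have law $L_0$.

Model \eqref{model} holds at every $\tau$, because the complier laws do not depend on $X$. The noncomplier functions in Assumption 2.3 have the form $R_0(w^\top b)+\sigma\delta_2(\eta+\delta_1)R_1(w^\top b)$ with $R_0$ and $R_1$ smooth. So these laws belong to $\mathcal P$. The LCTATE depends only on $\sigma$, and its two values differ by at least $\frac43\delta_1\delta_2=\frac43c_0^2h^s$. It remains to show that the two mixtures over $\eta$ are close.

\emph{Likelihood.} Put $z=2Z-1$ and $v=3^{-Z}D(2\Psi(Y)-1)$. Relative to the law with $\delta_1=\delta_2=0$, the density of $(Y,D,Z)$ given $X$ is
\[
(1+z\delta_1\eta)\{1+\sigma\delta_2v(\eta-z\delta_1)\}.
\]
Join two observations when $\|X_i-X_{i'}\|_\infty<2h$. Distinct components of this graph involve disjoint sets of signs, so both mixtures factor over components given the covariates. On a component of size $j$ the density is $R(\delta_1,\sigma\delta_2)$, where
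\[
R(t_1,t_2)=E_\eta\prod_i\{1+z_it_1\eta(X_i)\}\big[1+t_2v_i\{\eta(X_i)-z_it_1\}\big].
\]
If $j=1$, then $R\equiv1$, because $E_\eta[(1+zt_1\eta)(\eta-zt_1)]=0$. For any $j$, symmetry of $\eta$ gives $R(0,t_2)=R(0,-t_2)$. On $[-c_0,c_0]^2$ every factor lies in $[1/2,3/2]$, so $R\ge4^{-j}$ and $|\partial_1\partial_2R|\le C^j$. Integrating the mixed derivative gives
\[
|R(\delta_1,\delta_2)-R(\delta_1,-\delta_2)|\le2C^j\delta_1\delta_2 .
\]
The squared Hellinger distance on the component is thus at most $C^j\delta_1^2\delta_2^2$, after enlarging $C$.

\emph{Summation.} Counting spanning trees, the expected number of components of size $j$ is at most
\[
\binom njj^{j-2}(4h)^{r(j-1)}\le C^jn(nh^r)^{j-1}.
\]
Squared Hellinger distance is subadditive over products. For the two full mixtures and large $n$, it is therefore at most
\[
\delta_1^2\delta_2^2\sum_{j\ge2}C^jn(nh^r)^{j-1}\le Cc_0^4n^2h^{r+2s}=Cc_0^4 .
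\]
For small $c_0$ the total variation distance is at most $1/3$. Every test of $\sigma$ then errs with probability at least $1/3$ under one of the mixtures. Applying this to the test that picks the LCTATE value nearer to $\hat\alpha$ proves the claim with $c=\frac23c_0^2$.
\end{proof}

\subsection{Stochastic equicontinuity}

\begin{lemma}\label{max}
Under Assumptions 1 and 2, for any admissible class $\mathcal G$,
\[
E_X\sup_{\mathcal G}|\Delta_nf|\le CN^{1/4}\Big(E_X\sup_{\mathcal G}\sum_{i\in\K}f_i^2\Big)^{1/4}+CNh^s\le C(\sqrt N+Nh^s).
\]
\end{lemma}
\begin{proof}
We may assume $N>0$ and $0\in\mathcal G$. Let $\|f\|_N^2=N^{-1}\sum_{i\in\K}f_i^2$, $\hat\sigma=\sup_{\mathcal G}\|f\|_N$ and $\sigma^2=E_X\hat\sigma^2$. Suppose that, given the covariates, $c_i$ is a function of observation $i$, bounded by $C$ and zero off $\K$. Symmetrization and Dudley's bound (VW, Lemma 2.3.6 and Corollary 2.2.8) give
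\begin{align}
E_X\sup_{\mathcal G}\Big|\sum_i(c_if_i-E_Xc_if_i)\Big|&\le C\sqrt N\,E_X\int_0^{\hat\sigma}\sqrt{1+\log(\|F\|_N/t)}\,dt\notag\\
&\le C\sqrt N\,E_X(\hat\sigma\|F\|_N)^{1/2}\le C\sqrt{N\sigma}.\label{dud}
\end{align}
With $e_i=S_if_i-m_f(X_i)$ and $c_i=S_i\{(M\pi)_i+M_{ii}\xi_i\}$,
\[
\Delta_nf-E_X\Delta_nf=\sum_i(c_if_i-E_Xc_if_i)+\sum_{i\ne j}M_{ij}\xi_je_i+\sum_{i\ne j}M_{ij}\xi_jm_f(X_i).
\]
The first sum is covered by \eqref{dud}.

For the second we use the usual decoupling device. The sum is four times the average, over all subsets $B$ of $\{1,\dots,n\}$, of $\sum_{i\in B}(\sum_{j\notin B}M_{ij}\xi_j)e_i$. Given the observations outside $B$, the inner sums are constants bounded by $1+\Lambda$. So \eqref{dud} applies again.

The third sum is linear in the independent, centered and bounded $\xi_j$. The off-diagonal part of $M$ has operator norm at most one. By Hoeffding's and Jensen's inequalities, this process is sub-Gaussian for the metric $\sqrt N\|f-f'\|_{Q,2}$. Here $Q$ is the average over $i\in\K$ of the conditional laws of $(Y_i,W_i)$. Since $\sup_{\mathcal G}\|f\|_{Q,2}\le\sigma$, Dudley's bound gives $C\sqrt{N\sigma}$ once more. Adding \eqref{bias} finishes the proof.
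\end{proof}

\begin{lemma}\label{lin}
Let Assumptions 1 and 2 hold, with $h\to0$, $nh^r\to\infty$ and $\sqrt n\,h^s\to0$. Let $\mathcal G$ be admissible.

(i) $\mathrm{tr}(I-M)=o_p(n)$, and $\|Mv\|^2=o_p(n)$ for each bounded measurable $v(X)$. Also $\sum_{i,d}|a_{id}/p_i-\pi_i(1-\pi_i)|=o_p(n)$.

(ii) $\sup_{\mathcal G}|n^{-1}\A_nf-\A f|=o_p(1)$.

(iii) $\sup_{\mathcal G}|n^{-1/2}\Delta_nf-\G_nf|=o_p(1)$, and both processes are asymptotically equicontinuous in $f$ for the $L_2(P)$ metric. The same holds for $f\mapsto n^{-1/2}\Delta_n(H_nf)$ and $f\mapsto\G_n(H_nf)$ if $H_n(X)$ is nonrandom, uniformly bounded and constant on cells.

(iv) $\sup_{\mathcal G}n^{-1}\sum_i(\hat\psi_if-\psi_if)^2=o_p(1)$.
\end{lemma}
\begin{proof}
(i) Almost surely, $X_1$ is a Lebesgue point at which the covariate density is positive. Condition on such a point. The number $n'$ of observations in its cell tends to infinity in probability. The law of the rescaled position of each other observation in the cell tends to the uniform law in total variation. Hence the average Gram matrix of the cell, in the orthonormal tensor Legendre basis, tends to $I$ in probability. The basis vector has squared norm at most $(\ell+1)^{2r}=\Lambda/2$. With probability tending to one, all leverages are therefore at most $\Lambda/n'\le1/2$. Thus $P(1\in\K)\to1$, and $\mathrm{tr}(I-M)\le n-N+Ch^{-r}=o_p(n)$.

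Given $v$, choose a Lipschitz $v'$ arbitrarily close to it in $L_2(P)$. Then $\|Mv\|\le\|v-v'\|+O(\sqrt n\,h)$, which proves the second claim. The third follows from $|a_{id}/p_i-\pi_i(1-\pi_i)|\le1-M_{ii}+Ch^{s_1}$.

(ii) By (i) and $p|\mu_df|\le C$, we have $n^{-1}\A_nf=E_X[n^{-1}\sum_i\xi_iS_if_i]+o_p(1)$ uniformly in $f$. The class $\{\xi Sf\}$ is Glivenko--Cantelli in mean (VW, Theorem 2.4.3), and $E[\xi Sf]=\A f$. Jensen's inequality completes the argument.

(iii) Fix $f$ and let $e=Sf-m_f$. Then
\[
\sum_i\omega_if_i-\xi^\top e=\pi^\top Mm_f+\pi^\top Me+\xi^\top Mm_f-\xi^\top(I-M)e .
\]
Given the covariates, the first term is constant. The pairs $(\xi_i,e_i)$ are independent and centered, with $|\xi_i|\le1$ and $E_Xe_i^2\le C$. The other three terms thus have conditional variances at most $C\|M\pi\|^2$, $\|Mm_f\|^2$ and $C\sum_{i,j}(I-M)_{ij}^2=C\,\mathrm{tr}(I-M)$. Each is $o_p(n)$ by (i). With \eqref{bias}, this gives $n^{-1/2}\Delta_nf-\G_nf=o_p(1)$.

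Let $\mathcal G(t)=\{f-f':f,f'\in\mathcal G,\ \|f-f'\|_{P,2}\le t\}$. Squared differences of members of $\mathcal G$ form a Glivenko--Cantelli class in mean, again by VW, Theorem 2.4.3. Hence
\begin{equation}\label{GC}
\limsup_nE\sup_{\mathcal G(t)}\frac1n\sum_if_i^2\le t^2 .
\end{equation}
Lemma \ref{max} gives $\limsup_nE\sup_{\mathcal G(t)}|n^{-1/2}\Delta_nf|\le C\sqrt t$. The same bound holds for $\G_n$, since
\[
\sqrt n\,\G_nf=\sum_i(\xi_iS_if_i-E_X\xi_iS_if_i)-\sum_i\xi_im_f(X_i)
\]
consists of sums of the first and third kinds in the proof of that lemma, taken over all $i$. This proves equicontinuity, and a finite $t$-net of $\mathcal G$ makes the approximation uniform. Multiplication by $H_n$ commutes with $M$. It changes \eqref{bias} and each bound above by at most a constant factor, which proves the last sentence of (iii).

(iv) For fixed $f$, the vectors $MZ-\xi=M\pi-(I-M)\xi$ and $M(Sf)-e=Mm_f-(I-M)e$ have squared norm $o_p(n)$ by (i). Now
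\[
\hat\psi_if-\psi_if=(MZ)_i\{M(Sf)-e\}_i+(MZ-\xi)_ie_i ,
\]
and $(MZ)_i$ is bounded. Truncating $e_i$ and using $Ee_1^2<\infty$ proves the claim for fixed $f$. A finite net, \eqref{lip} and \eqref{GC} make it uniform.
\end{proof}

\subsection{Identification up to the endpoints}

\begin{lemma}\label{ident}
Let Assumptions 1--3 hold. If $\tau_j\in\T$, $b_j\in\Theta_{\tau_j}$ and $\A(g_{\tau_j,b_j}-g_{\tau_j,\theta_{1,\tau_j}})\to0$, then $\|g_{\tau_j,b_j}-g_{\tau_j,\theta_{1,\tau_j}}\|_{P,2}\to0$.
\end{lemma}
\begin{proof}
Both functions are bounded by $|Y|+C$. It therefore suffices to find, within any subsequence, a further one along which their difference tends to zero almost surely. We may assume that $\tau_j\to\tau\in[0,1]$. Since $\pi(1-\pi)p>0$, we may also assume that the nonnegative integral in \eqref{RU} at $(\tau_j,b_j)$ tends to zero for both $d$ and almost every $X$. Fix such $(d,X)$. Write $F$ and $Q$ for the complier distribution and quantile functions, and put $q_j=W_d^\top b_j$.

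\emph{Case 1: $0<\tau<1$.} Then $\tau\in\T$, the sequence $q_j$ is bounded, and $Q(\tau_j)\to Q(\tau)$. Any limit point $q$ of $q_j$ satisfies $\int_{Q(\tau)}^q(F-\tau)=0$. We have $F<\tau$ to the left of $Q(\tau)$. By continuity of $Q$ at $\tau$, we have $F>\tau$ to the right. Hence $q=Q(\tau)$. As $g$ is Lipschitz in $w^\top b$, the difference tends to zero for every $y$.

\emph{Case 2: $\tau=0$.} Assumption 2.2 gives $\tau_jq_j\to0$. Since $\int_0^{\tau_j}Q\to0$, equation \eqref{RU} gives $\mu_dg_{\tau_j,b_j}\to0$. Hence $\int(q_j-y)_+\,dF(y)\to0$, which forces $\limsup q_j\le Q(0+)$. Thus $g_{\tau_j,b_j}(y,W_d)\to0$ for every real $y\ge Q(0+)$. The same argument applies with $\theta_{1,\tau_j}$ in place of $b_j$. By Assumption 3, both functions tend to zero almost surely in the whole population.

\emph{Case 3: $\tau=1$.} Write $g_{\tau_j,b_j}=y-(1-\tau_j)q_j-(y-q_j)_+$. Here $(1-\tau_j)q_j\to0$, and \eqref{RU} gives $\int(y-q_j)_+\,dF(y)\to0$. So $\liminf q_j\ge Q(1-)$. As in Case 2, both functions tend to $Y$ almost surely.
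\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113, 231--263.

Abadie, A., J. Angrist and G. Imbens (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70, 91--117.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Beare, B. K. and T. Kaji (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Belloni, A., V. Chernozhukov, I. Fern\'andez-Val and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} 85, 233--298.

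Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34, 277--301.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

Chen, L.-Y. and Y.-M. Yen (2025). Estimation of the local conditional tail average treatment effect. \emph{Journal of Business \& Economic Statistics} 43, 241--255. arXiv:2109.08793.

Davydov, Y. A., M. A. Lifshits and N. V. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} 50, 30--40.

Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.

He, X., K. M. Tan and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{Journal of the Royal Statistical Society B} 85, 1223--1246.

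Hong, H. and D. Nekipelov (2010). Semiparametric efficiency in nonlinear LATE models. \emph{Quantitative Economics} 1, 279--304.

Kallus, N., X. Mao and M. Uehara (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \emph{Journal of Machine Learning Research} 25.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance} 26, 1443--1471.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wei, B., K. M. Tan and X. He (2024). Estimation of complier expected shortfall treatment effects with a binary instrumental variable. \emph{Journal of Econometrics} 238, 105572.

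Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zwingmann, T. and H. Holzmann (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.
\endgroup
\end{document}
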